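# Limits of the non-parametric detection of homogeneous image regions from pairs of neighboring pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sutour, Deledalle and Aujol test the homogeneity of an image block by applying Kendall's τ to $n$ pairs of neighboring pixels, and prove consistency for a step in Gaussian noise. We determine how faint a detectable step can be when the noise law is unknown. The pixels are independent, half of the pairs lie on each level in an unknown order, and false alarms must be controlled for every i.i.d. noise. Contrast is measured by a quantity equivalent to the squared Hellinger distance between the two levels. When their laws are known, the detection threshold is of order $n^{-1/2}$. For additive noise seen through an unknown increasing response, we prove that its exact order is $n^{-1/2}(\log n\log\log n)^{1/3}$ if the noise is log-concave, and $n^{-5/12}(\log n)^{1/3}$ if it is unimodal. Without a shape assumption, it does not decrease at all. A single rank detector attains both rates, and for rank detectors the lower bounds hold with purely additive noise. A polynomial-time version is optimal for log-concave noise and reaches $n^{-3/8}(\log n)^{1/4}$ for unimodal noise. The exponent $3/8$ is a barrier, in the mean-variance sense, for all statistics of bounded order.

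**Key words.** Non-parametric detection, homogeneous regions, rank tests, minimax lower bounds, unimodal noise

**AMS subject classifications.** 62G10, 62C20, 62H35

## 1. Introduction

Estimating the noise of an image from its flat regions requires finding these regions before the noise is known. Sutour, Deledalle and Aujol [14] do so with a rank test. They split a block into $n$ pairs of neighbors and compute Kendall's τ [8] on the pairs, which gives an asymptotically constant false alarm rate (CFAR). For a fixed step in Gaussian noise, they bound the probability of a miss by $O(1/n)$ [14, Theorem 3.13]. Their test uses neither the noise law nor the order of the pairs. We ask how sensitive a detector with these two properties can be.

A first line of work fixes a regular noise law and lets the sample size grow. Rank procedures can then adapt to the law at no asymptotic cost [6, 2]. Rank-based scans have also been compared with parametric ones within a given exponential family [1]. These guarantees are not uniform over the noise. Uniform rates for permutation tests of independence are known over smoothness classes [3], but noise densities with jumps or narrow peaks call for another description.

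A second line of work compares a procedure with the Hellinger distance at a given sample size. The closest result is that of Compton and Valiant [5], on estimating a center of symmetry. They show that ignoring the noise law costs at most polylogarithmic factors if it is log-concave, and at least a polynomial factor if it is only unimodal. They do not give matching bounds on these costs. We borrow their idea of a staircase density with random step widths. The reduction of a monotone signal to logarithmically many nonnegative coefficients appears in the study of cone testing by Wei, Wainwright and Guntuboyina [15].

The present problem has a different structure. Since the level of a pair is hidden, the step appears as a rank-one perturbation of the joint law of two neighbors. This brings it close to the detection of a submatrix, where Butucea and Ingster [4] combine a sum with a scan, as we shall do. Our lower bounds use the second moment method [10] and its low-degree form [9, 11]. Balanced hidden labels make the alternative a permutation mixture, and the cancellations in Propositions 3.3 and 4.1 are of the kind studied by Han and Niles-Weed [7].

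Our contribution is to find the detection thresholds up to constant factors (Table 1). Section 2 sets the model. Section 3 shows what Kendall's test misses and builds a better rank detector. Section 4 constructs noise laws which prove this detector rate-optimal, then treats statistics of bounded order. Section 5 discusses the scope of the results, and the appendices contain the proofs.

**Table 1.** *Order of the smallest detectable contrast in the model of Section 2. In the last three rows the noise is additive, up to an unknown increasing response.*

| Noise | Optimal threshold | Reached in polynomial time | Kendall's τ can miss |
|---|---|---|---|
| known | $n^{-1/2}$ | | |
| log-concave | $n^{-1/2}(\log n\log\log n)^{1/3}$ | the same | $o(n^{-1/4})$ |
| unimodal | $n^{-5/12}(\log n)^{1/3}$ | $n^{-3/8}(\log n)^{1/4}$ | $o(n^{-1/8})$ |
| arbitrary | no decay | | |

## 2. Context and notations

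A block consists of $N=2n$ independent pixels, grouped in pairs $(X_k,Y_k)_{1\le k\le n}$, with $n\ge4$ even. An *arrangement* is a vector $\zeta\in\{-1,1\}^n$ with zero sum. We test

- $H_0$: all pixels have the same law, which is arbitrary;
- $H_1$: $X_k$ and $Y_k$ have law $P$ if $\zeta_k=-1$, and law $Q$ if $\zeta_k=1$.

The step of [14, Definition 3.9] is the case where $P$ and $Q$ are Gaussian with equal variance and $\zeta$ changes sign once.

Let $M=(P+Q)/2$ and write $dP=(1-g)\,dM$, $dQ=(1+g)\,dM$, with $|g|\le1$. The *contrast* is Le Cam's divergence. In terms of densities $p,q$, it is

$$\Delta=\int g^2\,dM=\frac12\int\frac{(q-p)^2}{q+p}\in[0,1],\qquad \frac12\int(\sqrt p-\sqrt q)^2\le\Delta\le\int(\sqrt p-\sqrt q)^2. \tag{2.1}$$

**Definition 2.1.** *The class $\mathcal A$ consists of the couples $(P,Q)$ of laws of $\chi(\varepsilon)$ and $\chi(a+\varepsilon)$, where $a>0$, $\varepsilon$ has a density $f$, and $\chi:\mathbb R\to\mathbb R$ is continuous and strictly increasing. The subclasses $\mathcal U$ and $\mathcal L$ require $f$ to be unimodal and log-concave, respectively. The class $\mathcal M$ consists of all couples with a monotone likelihood ratio, that is, with $g$ nondecreasing.*

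We have $\mathcal L\subset\mathcal U\cap\mathcal M$. The map $\chi$ models a camera response, which makes the noise signal-dependent [12]. It changes neither $\Delta$ nor the ranks.

**Example 2.2 (Usual noise models).** Gaussian, Poisson and multiplicative gamma noise all give couples in $\mathcal M$. For Gaussian noise of variance $\sigma^2$, $\Delta\sim a^2/(4\sigma^2)$ as $a/\sigma\to0$.

**Example 2.3 (Uniform noise).** If $\varepsilon$ is uniform on $[0,1]$ and $a\le1$, the couple is in $\mathcal L$ and $\Delta=a$.

**Example 2.4 (Impulsive noise).** Let $a=1$ and $0<w\le1/2$. Let $\varepsilon$ be uniform on $[-1/2,1/2]$ with probability $w$, and uniform on $[-w^{-2},w^{-2}]$ otherwise. The couple is in $\mathcal U$, and integrating over $[-1/2,1/2]$ gives $\Delta\ge w/4$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A detector, possibly randomized, is *valid* if its false alarm probability is at most $\alpha$ for every law in $H_0$. It *detects* $(P,Q)$ if its miss probability is at most $\beta$ for every arrangement.

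**Definition 2.5.** *The threshold $\delta_n(\mathcal F)$ of a class $\mathcal F$ is the infimum of the $\delta>0$ for which a single valid detector detects every couple of $\mathcal F$ with $\Delta\ge\delta$.*

Unless stated otherwise, the constants $c,C$, those implicit in $\asymp$, and the meaning of "large $n$" depend only on $\alpha$ and $\beta$. We put

$$r_n=\frac{(\log n\log\log n)^{1/3}}{\sqrt n},\qquad \rho_n(d)=n^{-3/8}\Big(\frac{\log n}{d}\Big)^{1/4},\qquad d_n=\Big\lfloor\frac{n^{1/6}}{(\log n)^{1/3}}\Big\rfloor,$$

so that $\rho_n(d_n)\asymp n^{-5/12}(\log n)^{1/3}$.

Ties are broken at random. Equivalently, a pixel $Z$ is replaced by $U=M((-\infty,Z))+VM(\{Z\})$, with $V$ independent and uniform on $[0,1]$. On the two levels, $U$ has densities $1-h$ and $1+h$, where $h=g\circ M^{-1}$ and $M^{-1}$ is the quantile function. We call $h$ the *profile*. It satisfies $|h|\le1$, $\int_0^1h=0$ and $\int_0^1h^2=\Delta$.

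## 3. Detection of a step under unknown noise

### 3.1. What Kendall's coefficient misses

**Proposition 3.1.** *Consider a sequence of couples in $\mathcal A$, and let $\varpi=\mathbb P(|\varepsilon-\tilde\varepsilon|<a)$, where $\tilde\varepsilon$ is an independent copy of $\varepsilon$. If $n^{1/4}\varpi\to0$, the rejection probability of Kendall's test of asymptotic level $\alpha$ tends to $\alpha$.*

The proof is in Appendix A. We have $\varpi\le2a$ in Example 2.3 and $\varpi\le2w^2$ in Example 2.4. Hence Kendall's test can miss any contrast $o(n^{-1/4})$ in $\mathcal L$, and any contrast $o(n^{-1/8})$ in $\mathcal U$.

### 3.2. A multiscale rank detector

The ranks of the $N$ pixels turn the pairs into a perfect matching $\pi$ of $\{1,\dots,N\}$. On $\mathbb R^N$ we use $\langle s,\psi\rangle=N^{-1}\sum_is_i\psi_i$ and its norm $\|\cdot\|$. For a score vector $\psi\in[-1,1]^N$ with mean $\bar\psi$, let

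$$\Lambda(\psi)=\sum_{\{i,j\}\in\pi}\log(1+\phi_i\phi_j),\qquad \phi=\frac{\psi-\bar\psi}{4}. \tag{3.1}$$

A function on $[0,1]$ defines a score vector through its averages on the $N$ cells of length $1/N$. In this case $\|\psi\|^2\le\int\psi^2$.

For large $n$, let $D=\lfloor\log_2(1/r_n)\rfloor-1$ and $k_n=\lceil(\log n)^{2/3}(\log\log n)^{-1/3}\rceil$. For $x\in\mathbb R^D$, with Euclidean norm $|x|$, set

$$\psi_x^-=-\sum_{i=1}^Dx_i2^{i/2}\mathbf 1_{[0,2^{-i}]},\qquad \psi_x^+=\sum_{i=1}^Dx_i2^{i/2}\mathbf 1_{[1-2^{-i},1]}.$$

If $|x|^2\le r_n$, then

$$\sum_i|x_i|2^{i/2}\le|x|\,2^{(D+1)/2}\le1,\qquad \int(\psi_x^\pm)^2=\sum_{i,j}x_ix_j2^{-|i-j|/2}\le6|x|^2. \tag{3.2}$$

In each coordinate subspace of dimension $k_n$, choose a $1/2$-net of the unit sphere with at most $5^{k_n}$ points. Their union $\mathcal N$ has at most $(5D)^{k_n}$ points.

**Definition 3.2.** *For $1\le d\le d_n$, the dictionary consists of four families:*

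1. *the two functions $\psi_x^\pm$ with $x=(n^{-1/2}/D)^{1/2}(1,\dots,1)$;*
2. *the functions $\psi_x^\pm$ with $x\in\sqrt{r_n}\,\mathcal N$;*
3. *the functions $\pm n^{-1/4}2^{j/2}\mathbf 1_I$, where $I$ is a dyadic interval of length $2^{-j}$ and $2\le2^j\le\sqrt n$;*
4. *the vectors that vanish outside at most $d$ disjoint intervals of ranks and are constant on each, with a value in $\{-1,-1+2/l,\dots,1\}$ on an interval of $l$ ranks.*

*In each of families 1, 2 and 4, a total weight $1/4$ is shared equally. In family 3, the weight is $w(\psi)=4^{-j}/8$. The test statistic is*

$$T_d=\sum_\psi w(\psi)\,e^{\Lambda(\psi)}.$$

The weights sum to at most $1$. Family 4 has at most $(N+1)^{3d}$ elements and family 2 has $n^{o(1)}$. So $T_d$ is computed in $n^{O(d)}$ operations.

#### 3.2.1. Behavior in homogeneous blocks

**Proposition 3.3.** *Under $H_0$, the matching $\pi$ is uniform and independent of the sorted pixel values. Moreover, $\mathbb E\,e^{\Lambda(\psi)}\le16/15$ for every $\psi\in[-1,1]^N$.*

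The proof is in Appendix B. By Markov's inequality, rejecting $H_0$ when $T_d>2/\alpha$ is valid. The null law of $T_d$ does not depend on the noise. Lowering the critical value, and randomizing at equality, therefore gives a false alarm rate of exactly $\alpha$ with no loss of power. This is a finite-sample form of condition (C1) in [14].

#### 3.2.2. Behavior in the presence of a step

Under $H_1$, let $s_i\in\{-1,1\}$ be the level of the pixel of rank $i$.

**Proposition 3.4.** *Under $H_1$, condition on $s$ and on the sorted pixel values. If $\psi\in[-1,1]^N$ satisfies $m:=\langle s,\psi\rangle\ge\|\psi\|^2$ and $m>0$, then $\Lambda(\psi)>nm^2/32$ with conditional probability at least $1-512/(nm^2)$.*

This is also proved in Appendix B. It reduces detection to finding, in the dictionary, a vector well correlated with $s$.

**Theorem 3.5.** *There is a constant $K$ such that, for large $n$, every $1\le d\le d_n$ and every arrangement, $\mathbb P(T_d>2/\alpha)\ge1-\beta$ in each of the following cases:*

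*(i) $(P,Q)\in\mathcal M$ and $\Delta\ge Kr_n$;*

*(ii) $(P,Q)\in\mathcal U$ and $\Delta\ge K\rho_n(d)$.*

The proof is in Appendix C. The choice $d=1$ gives the polynomial-time column of Table 1. We now show that the choice $d=d_n$ is rate-optimal.

## 4. Lower bounds

### 4.1. Overlap of two profiles

A statistic has *order $d$* if it is a finite sum of terms, each depending on at most $d$ pairs and square integrable when the pixels are i.i.d. uniform on $[0,1]$. Kendall's τ has order $2$. The rejection probability of any detector, as a function of the block, has order $n$.

Let $h$ be a random profile with finitely many values. Denote by $\mathbb P_0$ the law of i.i.d. uniform pixels. Denote by $\mathbb P_1$ the law of a step with densities $1-h$ and $1+h$ and an independent uniform arrangement. The *overlap* is $R=\int h\tilde h$, where $\tilde h$ is an independent copy of $h$.

**Proposition 4.1.** *Every statistic $S$ of order $d$ satisfies*

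$$(\mathbb E_1S-\mathbb E_0S)^2\le\operatorname{Var}_0(S)\sum_{j=1}^d\frac{\mathbb E\,(3nR^2)^j}{j!}. \tag{4.1}$$

The proof is in Appendix D.

### 4.2. Two families of noise laws

We need profiles with a large norm and a small overlap. For integers $k\ge B\ge2$, call $h$ *$(k,B,\delta)$-spread* if $\int h^2\ge\delta$ always and

$$|R|\le64\,\delta\Big(\frac1B+\frac1k\sum_{j=1}^kW_j\Big) \tag{4.2}$$

for some independent variables $W_j\in[0,1]$ with $\mathbb EW_j\le1/B$.

**Proposition 4.2.** *If $2Bk^2\delta\le1$, there is a $(k,B,\delta)$-spread profile such that the couple of densities $(1-h,1+h)$ always belongs to $\mathcal U$.*

**Proposition 4.3.** *If $16\cdot4^{kB}\sqrt{\delta/k}\le1$, the same holds with $\mathcal L$ in place of $\mathcal U$.*

The constructions are in Appendix E. In the first, each of $k$ jumps of the noise density is hidden among $B$ positions. In the second, each of $k$ kinks of its logarithm is hidden among $B$ tail scales.

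### 4.3. Optimal thresholds

**Theorem 4.4.** *For large even $n$,*

$$\delta_n(\mathcal L)\asymp\delta_n(\mathcal M)\asymp\frac{(\log n\log\log n)^{1/3}}{n^{1/2}},\qquad \delta_n(\mathcal U)\asymp\frac{(\log n)^{1/3}}{n^{5/12}},\qquad \delta_n(\mathcal A)=1.$$

*The rank detector based on $T_{d_n}$ attains the rates for $\mathcal L$, $\mathcal M$ and $\mathcal U$ simultaneously. A given couple $(P,Q)$ is detected by some valid detector if $\Delta\ge Cn^{-1/2}$, and by none if $\Delta\le cn^{-1/2}$.*

The proof is in Appendix F. A rank detector is unaffected by $\chi$, and a detector symmetric in the pairs is unaffected by $\zeta$. For detectors with both invariances, such as Kendall's, the lower bounds thus hold for the single additive step of [14, Definition 3.9], with only the Gaussian law replaced.

### 4.4. Statistics of bounded order

A natural way to improve on τ is to use a U-statistic involving more pairs at a time. The next result limits what this can achieve, even with a kernel that depends on $n$.

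**Theorem 4.5.** *For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. For large even $n$ and $1\le d\le d_n$, there is a random profile whose couples all lie in $\mathcal U$ and satisfy $\Delta\ge c_\epsilon n^{-3/8}d^{-1/4}$, and for which every statistic of order $d$ obeys*

$$|\mathbb E_1S-\mathbb E_0S|\le\epsilon\sqrt{\operatorname{Var}_0S}.$$

This is also proved in Appendix F. The contrast agrees with $\rho_n(d)$ up to a factor of order $(\log n)^{1/4}$, over the whole range from the exponent $3/8$ to the exponent $5/12$.

## 5. Discussion and conclusion

Ranks remove the noise law from the false alarm rate, but not from the sensitivity. In our model, ignoring the law multiplies the detectable contrast by $(\log n\log\log n)^{1/3}$ over $\mathcal M$, which contains the Gaussian, Poisson and gamma examples of [14]. Over $\mathcal U$, the factor is $n^{1/12}(\log n)^{1/3}$. In both classes, Kendall's test can be improved by a power of $n$.

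The lower bounds do not cover detectors that exploit a known geometry of the edge. Those for $\mathcal L$ and $\mathcal U$ do not cover detectors that use the gray values with a known response. The constants are not optimized, and we make no claim for blocks of a fixed practical size.

Finally, Theorem 4.5 concerns means and variances and is not a lower bound on running time. We leave open whether a polynomial-time detector can improve the exponent $3/8$ over $\mathcal U$.

## Appendix A. Proof of Proposition 3.1

Let $\tau_0$ be Kendall's coefficient for the same noise without the step. Then $\tau-\tau_0=\binom n2^{-1}\sum_{k<l}\xi_{kl}$, where $\xi_{kl}$ is the change in $\operatorname{sign}(X_k-X_l)\operatorname{sign}(Y_k-Y_l)$.

If $\zeta_k=\zeta_l$, then $\xi_{kl}=0$. Otherwise, $\mathbb E\operatorname{sign}(a+\varepsilon-\tilde\varepsilon)=\varpi$ gives $\mathbb E\xi_{kl}=\varpi^2$. Each of the two signs changes with probability $\varpi/2$, so $\mathbb E\xi_{kl}^2\le4\varpi$. Terms with disjoint indices are independent, whence

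$$n\,\mathbb E(\tau-\tau_0)^2\le n\varpi^4+32\varpi\to0.$$

Since $\frac32\sqrt n\,\tau_0$ is asymptotically standard normal [14, Proposition 3.5], so is $\frac32\sqrt n\,\tau$. ∎

## Appendix B. Proofs of Propositions 3.3 and 3.4

*Proof of Proposition 3.3.* The first claim follows from exchangeability. The vector $\phi$ of (3.1) has zero sum, and $v=\|\phi\|^2\le1/16$.

Let $G,G'$ be independent standard normal variables. The variables $G+\phi_iG'$ have covariances $1+\phi_i\phi_j$. By Wick's formula, the mean of their product is the sum, over all $(2n-1)!!$ matchings, of the products of covariances. With the inequality of arithmetic and geometric means, this gives

$$(2n-1)!!\;\mathbb Ee^{\Lambda(\psi)}=\mathbb E\prod_{i=1}^N(G+\phi_iG')\le\mathbb E\,(G^2+vG'^2)^n.$$

Expanding, and using $\binom nj^2\le\binom{2n}{2j}$,

$$\mathbb Ee^{\Lambda(\psi)}\le\sum_{j=0}^n\binom nj^2\binom{2n}{2j}^{-1}v^j\le\frac1{1-v}\le\frac{16}{15}.\qquad∎$$

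*Proof of Proposition 3.4.* As $m\le1$, the claim is trivial unless $nm\ge8$. Conditionally, $\pi$ consists of independent uniform matchings of the two levels, each on $n$ points.

On the two levels, $\phi$ has means $\pm m/4$ and mean squares $v_\pm$, with $v_++v_-=2\|\phi\|^2\le m/8$. Each edge within a level has probability $1/(n-1)$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/4$,

$$\mathbb E\Lambda\ge\sum_\pm\frac{n^2m^2/16-nv_\pm-n^2v_\pm^2}{2(n-1)}\ge\frac{3nm^2}{64}.$$

Within a level, an edge indicator has variance $(n-2)/(n-1)^2$. Its covariance is $-1/(n-1)^2$ with each of the $2(n-2)$ adjacent edges, and $2/((n-1)^2(n-3))$ with each of the $\binom{n-2}2$ disjoint edges. The absolute row sums of the covariance matrix equal $4(n-2)/(n-1)^2\le4/n$, which bounds its operator norm. Using $|\log(1+y)|\le2|y|$,

$$\operatorname{Var}\Lambda\le\frac4n\sum_\pm2n^2v_\pm^2\le\frac{nm^2}8.$$

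Chebyshev's inequality, with deviation $nm^2/64$, concludes. ∎

## Appendix C. Proof of Theorem 3.5

**Preliminary results.** Put $H(u)=-\int_0^uh=\int_u^1h$. Define $\hat h(u)=s_{\lceil Nu\rceil}$ and $\hat H(u)=-\int_0^u\hat h$. For scores given by a function, $\langle s,\psi\rangle=\int\hat h\psi$.

**Proposition C.1.** *With probability at least $1-\beta/4$, $\sup|\hat H-H|\le Cn^{-1/2}$.*

*Proof.* Let $F_\pm$ be the empirical distribution functions of the variables $U$ on the two levels. Their means are $u\mp H(u)$. Let $\theta$ be the larger of their two uniform deviations. The Dvoretzky–Kiefer–Wolfowitz inequality [13], applied to each level, gives $\mathbb P(\theta>y)\le4e^{-2ny^2}$.

At the order statistic $U_{(i)}$, we have $(F_-+F_+)/2=i/N$ and $(F_--F_+)/2=\hat H(i/N)$. Hence $|i/N-U_{(i)}|\le\theta$ and $|\hat H(i/N)-H(U_{(i)})|\le\theta$. Both $H$ and $\hat H$ are 1-Lipschitz, so $\sup|\hat H-H|\le2\theta+1/N$. ∎

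**Proposition C.2.** *Let $(P,Q)\in\mathcal U$, $t=2\max H$, and let $J\ge1$ be an integer. There are at most $4J+1$ disjoint intervals $A$ such that*

$$\Delta\le9\sum_A\big(\sqrt{P(A)}-\sqrt{Q(A)}\big)^2+\frac{8t}J. \tag{C.1}$$

*Proof.* We may take $\chi$ to be the identity, $a=1$, and the mode at $0$. Then $p(x)=f(x)$, $q(x)=f(x-1)$ and $t=\sup_x\int_{x-1}^xf$. Unimodality gives $\min(p,q)\le t$.

The function $G=\sqrt p-\sqrt q$ is nonnegative for $x<0$, nonincreasing on $(0,1)$, and nonpositive for $x>1$. So it is nonnegative to the left of some $x_0$ and nonpositive to its right. Telescoping on each side, and then using the Cauchy–Schwarz inequality,

$$\int|G|\le2\int_{x_0-1}^{x_0}\sqrt f\le2\sqrt t.$$

Let $\eta=2\sqrt t/J$ and $\ell(x)=\min(J,\lfloor\sqrt{f(x)}/\eta\rfloor)$. The sets $\{\ell\ge j\}$, $1\le j\le J$, are intervals. Their endpoints, together with the translates of these by $1$, cut the line into at most $4J+1$ open intervals $A$. On each, $\ell(x)$ and $\ell(x-1)$ are constant. Call these two values $j\ge j'$.

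- If $j=J$, one density is at least $4t$ on $A$ and the other is at most $t$. Say $p\ge4q$. Then $\int_AG^2\le P(A)\le4(\sqrt{P(A)}-\sqrt{Q(A)})^2$.
- If $j'+2\le j<J$, then $\int_AG^2\le|A|(j-j'+1)^2\eta^2$, whereas $(\sqrt{P(A)}-\sqrt{Q(A)})^2\ge|A|(j-j'-1)^2\eta^2$. The ratio is at most $9$.
- On the remaining intervals, $|G|\le2\eta$. Together they contribute at most $2\eta\int|G|\le8t/J$.

By (2.1), $\Delta\le\int G^2$, and (C.1) follows. ∎

**Proof of the theorem.** Call a dictionary element a *witness* if $m=\langle s,\psi\rangle$ satisfies

$$m\ge\|\psi\|^2,\qquad nm^2\ge C_*\big(1+\log(1/w(\psi))\big),\qquad C_*=\max\{1024/\beta,\ 32\log(2/\alpha)\}.$$

If a witness exists, Proposition 3.4 gives $T_d>2/\alpha$ with conditional probability at least $1-\beta/2$. It suffices to find one with probability at least $1-\beta/2$. We work on the event of Proposition C.1.

*(i) Monotone likelihood ratio.* Here $h$ is nondecreasing. So $H$ is concave and nonnegative, and

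$$-\frac{H(u)}u\le h(u)\le\frac{H(u)}{1-u}.$$

For $1\le i\le D$, put $\theta_i^-=2^{i/2}H(2^{-i})$ and $\theta_i^+=2^{i/2}H(1-2^{-i})$. Since $H(u)/u$ is nonincreasing, the integral of $h^2$ over $[2^{-i},2^{1-i}]$ is at most $(\theta_i^-)^2$ for $i\ge2$. The same argument applies near $1$. As $2^{-D}\le4r_n$,

$$\Delta\le8r_n+|\theta^-|^2+|\theta^+|^2.$$

For $K\ge16$, one of these two vectors, call it $\theta$, has $|\theta|^2\ge Kr_n/4$. With the corresponding sign, (3.2) gives $\langle s,\psi_x^\pm\rangle\ge x\cdot\theta-Cn^{-1/2}$ whenever $|x|^2\le r_n$.

Suppose first that $(\sum_i\theta_i)^2\ge k_n|\theta|^2/2$, and take $x$ from family 1. Since $k_nr_n\ge Dn^{-1/2}$,

$$x\cdot\theta\ge\Big(\frac{n^{-1/2}k_nKr_n}{8D}\Big)^{1/2}\ge\sqrt{K/8}\;|x|^2.$$

Suppose the contrary. Each entry outside the $k_n$ largest is at most $\sum_i\theta_i/k_n$, so the squares of these entries sum to at most $|\theta|^2/2$. The $k_n$ largest entries thus have squared norm at least $Kr_n/8$. The net then provides $x$ in family 2 with $x\cdot\theta\ge\sqrt{K/32}\,|x|^2$.

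In both cases $|x|^2\ge n^{-1/2}$, and

$$m\ge\big(\sqrt{K/32}-C\big)|x|^2,\qquad\|\psi\|^2\le6|x|^2,\qquad1+\log(1/w(\psi))\le Cn|x|^4.$$

For family 2, the last bound uses $k_n\log(5D)\le Cnr_n^2$. For large $K$, we have a witness.

*(ii) Unimodal noise.* Write $\rho=\rho_n(d)$ and $J=\lceil n^{-1/4}/\rho\rceil$. The condition $d\le d_n$ gives $d\le n^{-1/4}/\rho$, hence $d\le J\le2n^{-1/4}/\rho$. One of the two terms in (C.1) is at least $K\rho/2$.

If it is the second, then $H(u)\ge Kn^{-1/4}/32$ for some $u<1$. The interval $[0,u)$ is a disjoint union of dyadic intervals of distinct lengths, and $\sum_{j\ge1}2^{-j/4}<6$. One of them, $I$, of length $2^{-j}$, therefore satisfies

$$\Big|\int_Ih\Big|\ge\frac K{192}\,n^{-1/4}2^{-j/4}.$$

Take $K\ge192$. As $|h|\le1$, we get $2^j\le n^{1/3}$, and then $|\int_Ih|\ge n^{-1/3}$. For large $n$, it follows that $|\int_I\hat h|\ge|\int_Ih|/2$. The element of family 3 on $I$ with the appropriate sign has

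$$m\ge\frac K{384}\,2^{j/4}n^{-1/2},\qquad\|\psi\|^2\le n^{-1/2},\qquad1+\log(1/w(\psi))\le Cj.$$

It is a witness for large $K$.

If it is the first term, keep the $d$ intervals that contribute most, or all of them if there are fewer. Over these intervals,

$$\sum_A\big(\sqrt{P(A)}-\sqrt{Q(A)}\big)^2\ge\frac d{5J}\cdot\frac{K\rho}{18}\ge\frac K{180}\sqrt{\frac{d\log n}n}. \tag{C.2}$$

Let $\hat P,\hat Q$ be the empirical laws of the two levels. Then $\mathbb E(\sqrt{\hat P(A)}-\sqrt{P(A)})^2\le\operatorname{Var}(\hat P(A))/P(A)\le1/n$, the left side being zero if $P(A)=0$. The same holds for $Q$. The total expected squared error is at most $2d/n$, which is negligible compared with (C.2).

By Markov's inequality and the triangle inequality, with probability at least $1-\beta/4$, (C.2) holds for $\hat P,\hat Q$ with $360$ in place of $180$. The pixels in each $A$ occupy an interval of ranks. Let $\psi$ equal the mean of $s$ on each such interval, and zero elsewhere. It belongs to family 4, and

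$$m=\|\psi\|^2=\frac12\sum_A\frac{(\hat Q(A)-\hat P(A))^2}{\hat Q(A)+\hat P(A)}\ge\frac K{720}\sqrt{\frac{d\log n}n},$$

where empty intervals are omitted. Since $1+\log(1/w(\psi))\le Cd\log n$, it is a witness for large $K$. ∎

## Appendix D. Proof of Proposition 4.1

Let $\xi_k=(1+\zeta_kh(X_k))(1+\zeta_kh(Y_k))-1$. For fixed $h$ and $\zeta$, it is centered under $\mathbb P_0$. We have

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_{A\subset\{1,\dots,n\}}L_A,\qquad L_A=\mathbb E_{h,\zeta}\prod_{k\in A}\xi_k.$$

Each $L_A$ is orthogonal to every function that omits a pair of $A$. In particular, the $L_A$ are mutually orthogonal, and those with $|A|>d$ are orthogonal to $S$. By the Cauchy–Schwarz inequality,

$$(\mathbb E_1S-\mathbb E_0S)^2\le\operatorname{Var}_0(S)\sum_{1\le|A|\le d}\mathbb E_0L_A^2.$$

With an independent copy $(\tilde h,\tilde\zeta)$, we get $\mathbb E_0L_A^2=\mathbb E\prod_{k\in A}(2R\zeta_k\tilde\zeta_k+R^2)=\mathbb E\,\Pi_A(R)$, where

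$$\Pi_A(R)=\sum_{F\subset A}(2R)^{|F|}R^{2|A\setminus F|}\Big(\mathbb E\prod_{k\in F}\zeta_k\Big)^2.$$

From $\prod_k(1+z\zeta_k)=(1-z^2)^{n/2}$, the inner mean vanishes for odd $|F|$. For $|F|=2j$, it equals $(-1)^j\binom{n/2}j/\binom n{2j}$. Thus $\Pi_A$ is a polynomial in $R^2$ with nonnegative coefficients and degree at most $|A|$. It has no constant term if $A\neq\emptyset$. Summing over all $A$,

$$\sum_A\Pi_A(R)=\sum_{j=0}^{n/2}\binom{n/2}j^2\binom n{2j}^{-1}(4R^2)^j(1+R^2)^{n-2j}.$$

Coefficient by coefficient, this is at most $(1+4R^2)^{n/2}(1+R^2)^n$, hence at most $e^{3nR^2}$. Keeping the degrees $1,\dots,d$ in $R^2$ gives (4.1). ∎

## Appendix E. Proofs of Propositions 4.2 and 4.3

In both constructions, $f$ is even and $a=1$. The response $\chi$ is the distribution function of the mixture $(f(x)+f(x-1))/2$, extended affinely outside the support. The transformed laws then have densities $1\mp h$ on $[0,1]$, and $h(1-u)=-h(u)$ almost everywhere.

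*Proof of Proposition 4.2.* Let $\eta=\delta/k$ and $\ell_j=\eta(j^2+(j-1)^2)/2$. Cut $[0,1/2]$ into $k$ equal windows, and each window into $B$ equal slots. By assumption, $\ell_j\le k\delta\le1/(2kB)$, the length of a slot.

Put $u_1=0$ and $u_{k+1}=1/2$. For $2\le j\le k$, let $u_j$ be the left end of a slot of window $j$, chosen uniformly and independently. Define

$$x_{k+1}=\frac12,\qquad x_{j+1}-x_j=1+\frac{u_{j+1}-u_j-\ell_j}{j^2\eta}\ge1\quad(1\le j\le k).$$

Let $f$ be the even function equal to $0$ left of $x_1$ and to $j^2\eta$ on $(x_j,x_{j+1})$. This is consistent because $x_k\le-1/2$, and $f$ is unimodal.

On $(x_j,x_j+1)$, we have $f(x)=j^2\eta$ and $f(x-1)=(j-1)^2\eta$, so the mixture has mass $\ell_j$ there. On $(x_j+1,x_{j+1})$, the two functions agree and the mixture has mass $u_{j+1}-u_j-\ell_j$. The mixture thus has mass $1/2$ to the left of $1/2$, its center of symmetry. So $f$ is a probability density, and on $[0,1/2]$

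$$h=-\sum_{j=1}^k\frac{2j-1}{j^2+(j-1)^2}\,\mathbf 1_{(u_j,u_j+\ell_j)}.$$

Each term has squared norm $\frac\eta2(2j-1)^2/(j^2+(j-1)^2)\in[\eta/2,\eta]$. Hence $\int_0^1h^2\ge k\eta=\delta$. Terms of two independent copies overlap only if they occupy the same slot. So $0\le R\le2\eta(1+\sum_jW_j)$, with $W_1=0$ and $W_j=\mathbf 1\{u_j=\tilde u_j\}$ for $j\ge2$. As $k\ge B$, (4.2) follows. ∎

*Proof of Proposition 4.3.* Let $\eta=16\delta/k$. Take $b_1,\dots,b_k$ independent and uniform in $\{1,\dots,B\}$, and put

$$i_j=(2j-1)B+b_j,\qquad\gamma(u)=\sqrt\eta\sum_{j=1}^k2^{i_j}\mathbf 1\{u<4^{-i_j}\},\qquad I(u)=\int_0^{\min(u,1-u)}\gamma.$$

The function $\gamma$ is nonincreasing, vanishes beyond $1/4$, and is at most $2\sqrt\eta\,4^{kB}\le1/2$. The function $I$ is concave, Lipschitz, positive on $(0,1)$ and zero at both ends.

The solution of $F'=I(F)$, $F(0)=1/2$, is therefore a distribution function with a positive even density $f$. Since $(\log f)'=I'(F)$ almost everywhere, $f$ is log-concave.

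From $I(u)\le u/2$ we get $F(x)\le2F(x-1)$. So if $u=\chi(x)\le1/2$, then $F(y)\in[2u/3,4u/3]$ for $y\in[x-1,x]$. As $I'=\gamma$ almost everywhere on $(0,3/4)$,

$$\gamma(2u)\le z:=\log\frac{f(x)}{f(x-1)}=\int_{x-1}^x\gamma(F(y))\,dy\le\gamma(u/2).$$

Now $h(u)=-\tanh(z/2)$, and $z/4\le\tanh(z/2)\le z/2$ on $[0,1/2]$. Therefore

$$\gamma(2u)/4\le|h(u)|\le\gamma(u/2)/2\qquad(0<u\le1/2).$$

The left inequality gives $\int_0^1h^2\ge\frac1{16}\int\gamma^2\ge k\eta/16=\delta$. For $j\ne l$ we have $|i_j-\tilde\imath_l|\ge|j-l|B$, so the right inequality gives

$$|R|\le\int\gamma\tilde\gamma=\eta\sum_{j,l}2^{-|i_j-\tilde\imath_l|}\le\eta\Big(\sum_j2^{-|b_j-\tilde b_j|}+4k\,2^{-B}\Big).$$

The variables $W_j=2^{-|b_j-\tilde b_j|}/3$ are independent, with mean at most $1/B$. This proves (4.2). ∎

## Appendix F. Proofs of Theorems 4.4 and 4.5

**Proposition F.1.** *Let $h$ be $(k,B,\delta)$-spread, with $\delta=\kappa B/\sqrt n$. Assume that $k\log B\ge B^2$ or that $k\ge B\sqrt d$. Then the sum in (4.1) is at most $\sum_{j\ge1}(C_0\kappa^2)^j$, where $C_0$ is an absolute constant.*

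*Proof.* Let $V=(B/k)\sum_jW_j\le B$. For $y\ge1$, convexity gives $\mathbb E\,y^{W_j}\le e^{(y-1)/B}$. By Markov's inequality, for $y\ge e^2$,

$$\mathbb P(V\ge y)\le(e/y)^{ky/B}\le\exp\Big(-\frac{ky\log y}{2B}\Big).$$

Under the first assumption, $\mathbb P(V\ge y)\le e^{-y^2/2}$, because $\log y\ge y\log B/B$ for $e\le y\le B$. Under the second, $\mathbb P(V\ge y)\le e^{-y\sqrt d}$, and $(2j)!\,d^{-j}\le2^jj!$ for $j\le d$. In both cases, integration gives

$$\mathbb EV^{2j}\le e^{4j}+2^jj!\qquad(1\le j\le d).$$

By (4.2), $nR^2\le64^2\kappa^2(1+V)^2$, and the claim follows. ∎

*Proof of Theorem 4.4.* The upper bounds for $\mathcal L$, $\mathcal M$ and $\mathcal U$ follow from Proposition 3.3 and Theorem 3.5 with $d=d_n$.

For the lower bounds, apply (4.1) with $d=n$ to the rejection probability $S\in[0,1]$ of a valid detector. If the sum in (4.1) is smaller than $(1-\alpha-\beta)^2$, then $\mathbb E_1S<1-\beta$. Some couple of the family is then not detected.

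For $\mathcal U$ and $\mathcal L$, take $k=\lceil B^2/\log B\rceil$ and $\delta=\kappa B/\sqrt n$, with $\kappa\le1$ a small constant. Proposition F.1 makes the sum small enough. It remains to choose $B$ so that the constructions apply.

*Class $\mathcal U$.* Take $B=\lfloor n^{1/12}(\log n)^{1/3}\rfloor$. Then

$$2Bk^2\delta\le\frac{8\kappa B^6}{\sqrt n\,\log^2B}\le C\kappa.$$

Proposition 4.2 applies for small $\kappa$, and $\delta\asymp n^{-5/12}(\log n)^{1/3}$.

*Classes $\mathcal L\subset\mathcal M$.* Take $B=\lfloor(\log n\log\log n)^{1/3}/4\rfloor$. Then $kB\sim\frac3{64}\log n$, so $4^{kB}\le n^{1/8}$ for large $n$. Also $\sqrt{\delta/k}\le n^{-1/4}$. Proposition 4.3 applies, and $\delta\asymp r_n$.

*Class $\mathcal A$.* Let $h_j$ be alternately $-1$ and $1$ on the dyadic intervals of length $2^{-j}$. The density $1+h_j$ is the translate of $1-h_j$ by $2^{-j}$, so the couple is in $\mathcal A$, with $\Delta=1$. The $h_j$ are orthonormal. For $j$ uniform in $\{1,\dots,J\}$, the sum in (4.1) is at most $e^{3n}/J$, which is small for large $J$. Hence $\delta_n(\mathcal A)=1$.

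*A given couple.* A detector can be viewed as a function of the variables $U$, through $Z=M^{-1}(U)$. With $h$ deterministic, the sum in (4.1) is at most $e^{3n\Delta^2}-1$. This proves the lower bound.

Conversely, let $Z_{(i)}$ be the sorted pixels and put $\psi_i=g(Z_{(i)})/2$. By Proposition 3.3, rejecting when $e^{\Lambda(\psi)}>2/\alpha$ is valid. Under $H_1$, the variables $m=\langle s,\psi\rangle$ and $\|\psi\|^2$ are averages over independent pixels. Their means are $\Delta/2$ and $\Delta/4$, and their variances are at most $\Delta/N$. Thus $m\ge3\Delta/8\ge\|\psi\|^2$ with probability $1-O(1/(n\Delta))$. Proposition 3.4 concludes when $n\Delta^2$ exceeds a large constant. ∎

*Proof of Theorem 4.5.* Take $B=\lfloor n^{1/8}d^{-1/4}\rfloor$, $k=\lceil B\sqrt d\rceil$ and $\delta=\kappa B/\sqrt n$. Since $d\le d_n$, we have $B\ge2$ for large $n$. Moreover,

$$2Bk^2\delta\le8\kappa B^4d/\sqrt n\le8\kappa.$$

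For $\kappa\le1/8$, Proposition 4.2 provides a spread profile in $\mathcal U$ with $\Delta\ge\frac\kappa2n^{-3/8}d^{-1/4}$. By Proposition F.1, the sum in (4.1) is at most $\epsilon^2$ once $\kappa$ is small enough. ∎
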